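# Mind the Shape of the Rating Matrix: Minimax Rates for Debiasing under Neighborhood Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2024) define an ideal loss for recommendation under neighborhood effect. Treating user-item pairs as independent, they obtain a mean squared error of order $|\mathcal D|^{-4/5}$. We find the optimal error when the neighborhood effect is a binned count of the exposures in the same row and column.

Consider $m\le n$ users and $n$ items with $m/n\to\alpha\in(0,1]$, bounded losses, and about $s\to\infty$ independent exposures per user. Let the loss weight $k\ge2$ comparable bins roughly equally. Suppose the propensities are known, of comparable size, either vanishing or nearly uniform, and satisfy an overlap condition. For $k=o(\sqrt s)$, the minimax mean squared error is
$$m^{-1}(s/k^2)^{-\alpha+o(1)},$$
and for $k\asymp\sqrt s$ it is of order $1/m$. The exponent therefore varies continuously with the shape of the rating matrix. An explicit unbiased estimator attains the rate.

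We then let the propensities follow a logistic model with unknown user and item effects of order $s^{-1/2}$. For a threshold representation the rate is unchanged, provided $s$ grows polynomially. For the raw count, every estimator has worst-case error at least of order $1/\log n$.

## 1 Introduction

Debiased recommendation estimates the loss of a prediction model over all user-item pairs from the pairs that were exposed. Li et al. (2024) extend this task to feedback that depends on the exposures of neighboring pairs. They compress those exposures into a treatment representation and propose inverse propensity score (IPS) and doubly robust (DR) estimators of the resulting ideal loss. One of their neighborhoods consists of all pairs with the same user or the same item. Their representation is the number of exposed neighbors, or an indicator that this number reaches a threshold.

Their variance calculation treats the pairs as independent. It gives the rate $|\mathcal D|^{-4/5}$ for a continuous representation, and with dense exposures it would give $|\mathcal D|^{-1}$ for a binary one. However, all pairs in a row are driven by the same row total, and all pairs in a column by the same column total. The calculation does not tell us what accuracy is possible in this case. Li et al. also leave the choice of representation open.

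This paper gives matching upper and lower bounds for this neighborhood and shows what each binning of the count costs. The table lists the minimax mean squared errors. They hold under Assumptions 1 and 2, and the last column refers to the logistic model (3).

| Representation | Known propensities | Unknown user and item effects |
|---|---|---|
| Threshold | $m^{-1}s^{-\alpha+o(1)}$ | $m^{-1}s^{-\alpha+o(1)}$, if $s\ge n^c$ |
| $3\le k=o(\sqrt s)$ bins | $m^{-1}(s/k^2)^{-\alpha+o(1)}$ | not determined |
| Raw count | order $1/m$ | at least order $1/\log n$ |

Take dense exposures and a threshold representation. The optimal rate is then $|\mathcal D|^{-(1+\alpha)/2+o(1)}$, while IPS has worst-case error at least of order $|\mathcal D|^{-1/2}$. Thus IPS can always be improved polynomially, but no estimator reaches $|\mathcal D|^{-4/5}$ when $\alpha<3/5$. Appendix A discusses earlier work and the origin of our tools.

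## 2 Preliminaries: The Ideal Loss under Interference

Let $\mathcal D=[m]\times[n]$, and let $o_{u,i}\in\{0,1\}$ indicate exposure. Define
$$A_{u,i}=\sum_{j\ne i}o_{u,j},\qquad B_{u,i}=\sum_{v\ne u}o_{v,i},\qquad S_{u,i}=A_{u,i}+B_{u,i}.$$
A representation partitions the integers into intervals $J_g$, called levels, and sets $g_{u,i}=g$ when $S_{u,i}\in J_g$.

Let $\delta_{u,i}(g)\in[0,1]$ be the loss of a fixed prediction model on $(u,i)$ if that pair is exposed at level $g$. For a given distribution $\pi$ on levels, the ideal loss is
$$\mathcal L=\frac1{|\mathcal D|}\sum_{(u,i)\in\mathcal D}\sum_g\pi(g)\,\delta_{u,i}(g).$$
The array $\delta$ is fixed and otherwise arbitrary. An estimator sees the exposure matrix $O$ and the values $\delta_{u,i}(g_{u,i})$ for exposed pairs. With known propensities, the minimax risk is
$$\mathcal M=\inf_{\hat{\mathcal L}}\sup_\delta\ \mathbb E(\hat{\mathcal L}-\mathcal L)^2 .$$

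Under absolute loss and the prediction $0$, the losses are the ratings themselves. Our lower bounds therefore also cover estimators that see the ratings.

## 3 Modeling the Exposures and the Representation

We take $m\le n$, exchanging users and items if necessary. All limits are as $n\to\infty$ with $m/n\to\alpha\in(0,1]$. Let $p=p_n\le1/2$ be a reference exposure rate, and put
$$s=np\to\infty,\qquad \sigma^2=s(1-p).$$
Fix $\kappa\ge1$. The constants $c,C>0$ may depend on the fixed parameters, but not on $n$ or $\delta$.

**Assumption 1 (Exposures).** The $o_{u,i}\sim\mathrm{Bern}(p_{u,i})$ are independent, and:

(a) $p/\kappa\le p_{u,i}\le\kappa p$, and either $p\to0$ or $\max_{u,i}|p_{u,i}/p-1|\to0$;

(b) every row sum of $(p_{u,i})$ is within $\kappa\sigma$ of $np$, and every column sum is within $\kappa\sigma$ of $mp$.

Part (b) is an overlap condition. Suppose that both sides of a fixed threshold $t$ have probability bounded below for every pair, as in the boundedness assumption of Li et al. Chebyshev's inequality then gives $\mathbb ES_{u,i}=t+O(\sigma)$. Averaging over $u$ or $i$ gives (b), with $p$ the average propensity.

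**Assumption 2 (Representation).** The distribution $\pi$ is supported on $k\ge2$ levels. Each has $1/(\kappa k)\le\pi(g)\le\kappa/k$ and contains between $\sigma/(\kappa k)$ and $\kappa\sigma/k$ integers of the window
$$\mathcal W=[(m+n)p-\kappa\sigma,\ (m+n)p+\kappa\sigma].$$

Two cases have names.

- The *threshold representation* has the levels $J_0=(-\infty,t)$ and $J_1=[t,\infty)$, for a fixed integer $t=(m+n)p+O(\sigma)$.
- The *count representation* has singleton levels, so that $k\asymp\sigma$.

Throughout, we write
$$T=s/k^2 .$$
Up to constants, $T$ is the square of the number of counts of $\mathcal W$ merged into one level.

## 4 Optimal Estimation under Interference

We first show what the dependence does to the existing estimators. We then construct an optimal estimator, and finally drop the knowledge of the propensities.

### 4.1 Effect of Ignoring the Dependence

For a discrete representation, IPS weights a loss observed at level $g$ by $\pi(g)/\mathbb P(o_{u,i}=1,g_{u,i}=g)$.

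**Proposition 1 (Variance of IPS and DR).** Under Assumptions 1 and 2 with the threshold representation, IPS has worst-case variance at least $c/m$. So does DR with any imputation fixed before the exposures are drawn.

The IPS weight has mean one, but its conditional mean given the row count fluctuates at constant order. The same fluctuation affects the entire row.

### 4.2 Proposed Unbiased Estimator

We seek weights whose conditional mean is nearly constant given either $A_{u,i}$ or $B_{u,i}$. Suppose $T\to\infty$, and set
$$x=\sqrt{2\alpha\log T},\qquad \ell=\lfloor\sigma/(3\kappa k)\rfloor,\qquad M=\lceil x\sigma/\ell\rceil .$$
Fix a pair $(u,i)$ and a level $g$ in the support of $\pi$. Let $t_g=\min(J_g\cap\mathcal W)$. For $|j|\le M$, define the blocks
$$I_j=\lfloor np\rfloor+j\ell+\{0,\dots,\ell-1\},\qquad K_j=t_g-\lfloor np\rfloor-j\ell+\{0,\dots,\ell-1\}.$$
Put $P_j=\mathbb P(A_{u,i}\in I_j)$ and $Q_j=\mathbb P(B_{u,i}\in K_j)$, with totals $P_*$ and $Q_*$. Let $F_j=\sum_{j'\le j}P_{j'}/P_*$ and $G_j=\sum_{j'\le j}Q_{j'}/Q_*$. Define
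$$w_{u,i,g}(a,b)=\begin{cases}\dfrac{F_j-G_{j-1}}{P_jQ_j},&(a,b)\in I_j\times K_j,\quad |j|\le M,\\[2mm]\dfrac{G_j-F_j}{P_{j+1}Q_j},&(a,b)\in I_{j+1}\times K_j,\quad -M\le j<M,\\[1mm]0,&\text{otherwise.}\end{cases}\tag{1}$$
These weights may be negative. They vanish unless $t_g\le a+b\le t_g+3\ell-2$, which implies $a+b\in J_g$. Hence the *balanced estimator*
$$\hat{\mathcal L}_{\rm bal}=\frac1{|\mathcal D|}\sum_{(u,i)}\frac{o_{u,i}}{p_{u,i}}\sum_g\pi(g)\,w_{u,i,g}(A_{u,i},B_{u,i})\,\delta_{u,i}(g)\tag{2}$$
uses only observed losses.

**Theorem 1 (Minimax Rate).** Under Assumptions 1 and 2, with known propensities:

(a) if $T\to\infty$, then $\mathcal M=m^{-1}T^{-\alpha+o(1)}$, and $\hat{\mathcal L}_{\rm bal}$ is unbiased and attains this rate;

(b) if $T$ is bounded, then $\mathcal M\asymp1/m$.

The lower bounds hold for all estimators, including biased and nonlinear ones.

To see where $\alpha$ comes from, consider a user whose count is $x$ standard deviations too high. This user reaches a central level only through items whose counts are too low by the same amount. Such users form a fraction of about $e^{-x^2/2}$, and such items a fraction of about $e^{-x^2/(2\alpha)}$. The user can be calibrated against other users until the second fraction falls to $1/T$. At that point the first fraction is $T^{-\alpha}$.

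For constant $p$ and $k=|\mathcal D|^{\beta+o(1)}$ with $0\le\beta\le1/4$, Theorem 1 reads
$$\mathcal M=|\mathcal D|^{-\frac{1+\alpha(1-4\beta)}2+o(1)}.$$
The exponent $1$ occurs only for an asymptotically square matrix with subpolynomially many levels. The exponent $4/5$ is beaten when $\alpha(1-4\beta)>3/5$ and is unattainable when $\alpha(1-4\beta)<3/5$.

### 4.3 Unknown Propensities

In practice the propensities are fitted, for example by logistic regression. Fix $\gamma>0$ and consider
$$\operatorname{logit}p_{u,i}=\operatorname{logit}p+\frac{\mu_u+\nu_i}{\sigma},\qquad |\mu_u|,|\nu_i|\le\gamma,\tag{3}$$
where $p$ is known and $\mu,\nu$ are unknown. This model satisfies Assumption 1 for a suitable $\kappa$, and $1/\sigma$ is the largest scale of effects that overlap allows. Let $\mathcal M^*$ be the minimax risk with the supremum taken over $(\mu,\nu,\delta)$.

In (3), each $p_{u,i}$ is known up to a factor $1+O(s^{-1/2})$. Yet $\mu_u$ shifts the row count by as much as its sampling noise does, and so changes the joint propensity by a constant factor. The consequences depend on the representation.

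**Theorem 2 (Threshold Representation).** Under (3) and Assumption 2 with the threshold representation, suppose $s\ge n^c$ for a fixed $c>0$. Then
$$\mathcal M^*=m^{-1}s^{-\alpha+o(1)}.$$

The estimator fits no user or item effects. It uses one set of signed weights that is nearly balanced under every parameter in (3).

**Theorem 3 (Count Representation).** Under (3) and Assumption 2 with the count representation,
$$\mathcal M^*\ge c/\log n$$
for all large $n$.

The potential losses are fixed, so unconfoundedness given the user and item identities holds throughout. Theorem 3 shows that, for the count, this assumption together with overlap and a correct parametric propensity model gives no polynomial rate from a single log.

## 5 Conclusion

Under our assumptions, the optimal accuracy for the row-column ideal loss is governed by the ratio of users to items and by the number of levels. Balancing rows and columns attains it. With unknown user and item effects and polynomially many exposures per user, a threshold keeps its exponent, while the raw count admits no polynomial rate.

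The results have limitations. They assume independent exposures and a correctly specified representation, and they leave subpolynomial factors undetermined. We do not claim that Theorem 3 is sharp, and we do not determine $\mathcal M^*$ for intermediate numbers of levels. We report no experiments.

## Appendix A Related Work

**Minimax Theory under Interference.** The representations used here are exposure mappings (Aronow and Samii, 2017), and the joint propensity is that of Forastiere et al. (2021). Kandiros et al. (2026) bound the minimax risk over all designs under arbitrary neighborhood interference.

The closest general theory is that of Karwa and Airoldi (2026), who also treat fixed designs and coarse exposure mappings. Their Theorem 4.1.2 bounds the risk from below by the probabilities that disjoint sets of outcomes are wholly unobserved. They also give an example in which inverse weighting is not rate optimal. For $k\le3$, our lower bound is similar in spirit to theirs with rows as the sets. For more levels, we use row and column perturbations that cancel on the observed entries. To our knowledge, the rate in Theorem 1(a) and the contrast between Theorems 2 and 3 are new.

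**Two-Way Data and Overlap.** Masoero et al. (2021) design experiments under row-column interference. Graham et al. (2020) show that dyadic dependence slows minimax regression rates. Li and Wager (2022) reduce variance under network interference by balancing principal components. Khan and Tamer (2010) show, for independent data, that rates under weak overlap depend on relative tail thickness. Shalizi and Thomas (2011) discuss the confounding of peer effects with latent traits, the kind of ambiguity that Theorem 3 quantifies.

**Tools.** Lemma 2 uses the decomposition of Hoeffding (1948), and Lemma 3 is a van Trees argument (Gill and Levit, 1995). The weights (1) form a flow on a path; Chen et al. (2024) use flows for additive matrix estimation. The polynomial in Appendix B.5 is of the type used by Daubechies (1988), and the binomial approximation there follows Roos (2000). The prior in Appendix B.6 uses a classical device for cancelling a normalizing constant; see McCullagh (1994).

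## Appendix B Proofs

Write $\bar A_u=\sum_io_{u,i}-1$ and $\bar B_i=\sum_uo_{u,i}-1$. On an exposed pair, $\bar A_u=A_{u,i}$ and $\bar B_i=B_{u,i}$. The variables $o_{u,i},A_{u,i},B_{u,i}$ are independent. All estimates are uniform over pairs and levels, and $n$ is large.

### B.1 Three Lemmas

**Lemma 1 (Local Estimates).** Let $1\le x=O(\sqrt{\log s})$ and $|y|\le Cx$. Under Assumption 1,
$$\mathbb P(A_{u,i}=np+y\sigma)=\sigma^{-1}e^{-y^2/2+O(x)+o(x^2)}$$
whenever $np+y\sigma$ is an integer, and
$$\mathbb P(|A_{u,i}-np|\ge|y|\sigma)\le e^{-y^2/2+O(x)+o(x^2)}.$$
The same holds for $\bar A_u$. It holds for $B_{u,i}$ and $\bar B_i$ with $mp$ in place of $np$ and $y^2/\alpha$ in place of $y^2$.

*Proof.* Let $X$ be a sum of independent Bernoulli variables with variance $\tau^2\to\infty$, and let $\Lambda$ be the cumulant generating function of $X-\mathbb EX$. Since $|\Lambda'''|\le\Lambda''$, we have $\Lambda''(\lambda)=\tau^2e^{O(|\lambda|)}$. For $|z|\le\tau^{4/3}$, the solution of $\Lambda'(\lambda)=z$ therefore satisfies
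$$\Lambda(\lambda)-\lambda z=-z^2/(2\tau^2)+O(|z|^3/\tau^4)=-z^2/(2\tau^2)+O(1).$$
This gives the tail bound by Chernoff's inequality.

After exponential tilting by $\lambda$, $X$ is a Bernoulli sum with mean $\mathbb EX+z$ and variance of order $\tau^2$. The local limit theorem for Bernoulli sums (see Pitman, 1997) states that
$$\sup_{r\in\mathbb Z}\big|\tau\,\mathbb P(X=r)-\phi((r-\mathbb EX)/\tau)\big|\le C/\tau,$$
with $\phi$ the standard normal density. Applying it to the tilted law gives $\mathbb P(X=\mathbb EX+z)\asymp\tau^{-1}e^{-z^2/(2\tau^2)}$ at integer points.

Finally, under Assumption 1 the row counts have mean $np+O(\sigma)$ and variance $(1+o(1))\sigma^2$. The column counts have mean $mp+O(\sigma)$ and variance $(\alpha+o(1))\sigma^2$. ∎

When $T\to\infty$ and $x=\sqrt{2\alpha\log T}$, the error factors are $T^{o(1)}$. A deviation of $(1+o(1))x\sigma$ then has probability $T^{-\alpha+o(1)}$ for a row and $T^{-1+o(1)}$ for a column.

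**Lemma 2 (Variance Bound).** Under Assumption 1, let $f_{u,i}$ be deterministic functions vanishing outside $[0,3s]^2$. Put
$$Y=\frac1{|\mathcal D|}\sum_{(u,i)}\frac{o_{u,i}}{p_{u,i}}f_{u,i}(A_{u,i},B_{u,i}).$$
Then $\mathbb EY=|\mathcal D|^{-1}\sum\mathbb Ef_{u,i}$, and
$$\operatorname{Var}Y\le\frac Cm\max_{u,i}\Big\{\frac{\mathbb Ef_{u,i}^2}{s}+\operatorname{Var}\mathbb E[f_{u,i}\mid A_{u,i}]+\operatorname{Var}\mathbb E[f_{u,i}\mid B_{u,i}]\Big\}.$$

*Proof.* The mean follows from independence. Dropping subscripts, write the orthogonal decomposition
$$f=\theta+f_1(A)+f_2(B)+f_{12}(A,B),$$
with $\theta=\mathbb Ef$, $f_1=\mathbb E[f\mid A]-\theta$ and $f_2=\mathbb E[f\mid B]-\theta$. We bound the variances of the four corresponding parts of $Y$.

*Constant part.* Its terms are independent, so its variance is at most $C\max\theta^2/(ms)$.

*Row and column parts.* The row totals of the $f_1$ part are independent and centered. By Cauchy–Schwarz,
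$$\mathbb E\Big(\sum_i\frac{o_{u,i}}{p_{u,i}}f_1(A_{u,i})\Big)^2\le\sum_i\frac{\mathbb E[(A_{u,i}+1)f_1(A_{u,i})^2]}{p_{u,i}}.$$
For $A>3s$ we have $f_1=-\theta$. Also $\mathbb E[(A+1)\mathbb I\{A>3s\}]\le C\operatorname{Var}(A)/s\le C$. Each numerator is thus at most $C(s\,\mathbb Ef_1^2+\theta^2)$, and this part has variance at most $Cm^{-1}\max(\mathbb Ef_1^2+\theta^2/s)$. The $f_2$ part is bounded in the same way by columns.

*Interaction part.* Put $X_{u,i}=o_{u,i}f_{12}(A_{u,i},B_{u,i})/p_{u,i}$. Integrating out the other entries of its row, or those of its column, gives zero. Hence distinct terms in the same row or column are uncorrelated.

If $u\ne v$ and $i\ne j$, then $X_{u,i}$ and $X_{v,j}$ share only $o_{u,j}$ and $o_{v,i}$. Write $\chi$ for the standardized exposures. The conditional mean of $X_{u,i}$ given these two entries is centered in each of them, so it equals $c_{ui,vj}\chi_{u,j}\chi_{v,i}$ for some constant $c_{ui,vj}$. The covariance is therefore $c_{ui,vj}c_{vj,ui}$. Bessel's inequality gives $\sum_{v,j}c_{ui,vj}^2\le\mathbb EX_{u,i}^2$. Consequently,
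$$\operatorname{Var}\sum X_{u,i}\le2\sum\mathbb EX_{u,i}^2\le C|\mathcal D|\max\mathbb Ef^2/p.$$
Dividing by $|\mathcal D|^2$ and using $|\mathcal D|p=ms$ completes the proof. ∎

**Lemma 3 (Invisible Directions).** Let $Z$ have finitely many independent coordinates with density $\frac{15}{16}(1-z^2)^2$ on $[-1,1]$, independent of $O$. Let $\delta$ be an affine function of $Z$ with entries in $[0,1]$. Suppose that moving $Z$ in a direction $v=v(O)$ changes no observed loss. Then
$$\mathcal M\ge\frac{(\mathbb E\,\partial_v\mathcal L)^2}{10\,\mathbb E\|v\|^2}.$$

*Proof.* We may assume $\hat{\mathcal L}\in[0,1]$. Let $\rho$ be the density of $Z$. Given $O$, the estimator is constant along lines parallel to $v$, and $\rho$ vanishes on the boundary of the cube. Integration by parts along these lines gives $\int(\hat{\mathcal L}-\mathcal L)\,\partial_v\rho=\partial_v\mathcal L$. Each coordinate has Fisher information $10$, so $\mathbb E[(\partial_v\log\rho)^2\mid O]=10\|v\|^2$. Average over $O$ and apply Cauchy–Schwarz. ∎

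### B.2 Proof of Proposition 1

Take $\delta_{u,i}(g)=g$ for $g\in\{0,1\}$. Let $Y$ be the IPS estimator and $N=\sum o_{u,i}$. Then
$$\operatorname{Cov}(Y,N)=\frac{\pi(1)}{|\mathcal D|}\sum_{(u,i)}\big\{1-p_{u,i}+\mathbb E[S_{u,i}\mid S_{u,i}\ge t]-\mathbb ES_{u,i}\big\}.$$
By Lemma 1, the events $S_{u,i}<t$ and $S_{u,i}\ge t+\sigma$ both have probability at least $c$. So the covariance is at least $c\sigma$. Since $\operatorname{Var}N\le Cms$, Cauchy–Schwarz gives $\operatorname{Var}Y\ge c/m$.

With a fixed imputation, the DR estimates under this array and under the zero array differ by $Y$. One of them has variance at least $\operatorname{Var}(Y)/4$. ∎

### B.3 Proof of Theorem 1: Upper Bounds

**Part (a).** Fix a pair and a level, and write $w$ for (1). Multiplying $w$ by the law of $(A,B)$ puts mass $F_j-G_{j-1}$ on $I_j\times K_j$ and mass $G_j-F_j$ on $I_{j+1}\times K_j$.

The masses meeting $I_j$ sum to $F_j-F_{j-1}=P_j/P_*$. Those meeting $K_j$ sum to $G_j-G_{j-1}=Q_j/Q_*$. This holds at the two ends as well, because $F_{-M-1}=G_{-M-1}=0$ and $F_M=G_M=1$. Therefore
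$$\mathbb E[w\mid A]=\frac{\mathbb I\{A\in\bigcup_jI_j\}}{P_*},\qquad \mathbb E[w\mid B]=\frac{\mathbb I\{B\in\bigcup_jK_j\}}{Q_*}.$$
In particular $\mathbb Ew=1$, so (2) is unbiased. By Lemma 1, the two conditional means have variances
$$\frac{1-P_*}{P_*}\le T^{-\alpha+o(1)},\qquad\frac{1-Q_*}{Q_*}\le T^{-1+o(1)}.\tag{4}$$

To bound $\mathbb Ew^2$, put $y=j\ell/\sigma$. For $j\le0$, Lemma 1 and $\alpha\le1$ bound each of $F_j,G_j,G_{j-1}$ by $e^{-y^2/2}T^{o(1)}$. For $j>0$, they bound the complements of these numbers. So both numerators in (1) have absolute value at most $e^{-y^2/2}T^{o(1)}$. Since $\ell\asymp\sigma/k$, Lemma 1 also gives
$$P_j,\ P_{j+1}\ge k^{-1}e^{-y^2/2}T^{-o(1)},\qquad Q_j\ge k^{-1}e^{-y^2/(2\alpha)}T^{-o(1)}.$$
There are $O(xk)$ rectangles. Hence
$$\mathbb Ew^2\le k^3e^{(1/\alpha-1)x^2/2}T^{o(1)}=k^3T^{1-\alpha+o(1)}.$$

Apply Lemma 2 to $f_{u,i}=\sum_g\pi(g)\delta_{u,i}(g)w_{u,i,g}$. Weights for different levels have disjoint supports, so
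$$\frac{\mathbb Ef_{u,i}^2}{s}\le\frac{k\,(\kappa/k)^2\,k^3\,T^{1-\alpha+o(1)}}{s}=T^{-\alpha+o(1)}.$$
By convexity, the bounds (4) also hold for $f_{u,i}$. The variance of (2) is therefore at most $m^{-1}T^{-\alpha+o(1)}$.

**Part (b).** Here $k\asymp\sigma$. In (2), use instead
$$w_{u,i,g}(a,b)=\frac{\mathbb I\{a+b\in J_g\cap\mathcal W\}}{\mathbb P(S_{u,i}\in J_g\cap\mathcal W)}.$$
The estimator is unbiased. By Lemma 1 the denominators are at least $c/\sigma$, so $|f_{u,i}|\le C$. Lemma 2 gives variance $O(1/m)$. ∎

### B.4 Proof of Theorem 1: Lower Bounds

Take $x=\sqrt{2\alpha\log T}$ in part (a) and $x=1$ in part (b). Define
$$h(a)=\min\{1,\max\{0,(a-np)/\sigma-x\}\},\qquad H_i(t)=h(t-\bar B_i).$$
We first assume $k\ge4$, which holds eventually in part (b).

**The prior.** Call a level in the support of $\pi$ *inner* if it is neither the lowest nor the highest such level. Inner levels lie inside $\mathcal W$ and have total $\pi$-mass at least $1/(2\kappa)$. For an inner level, $t_g=\min J_g$.

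Split $\mathcal W$ dyadically, up to a generation $j_*$ that separates the points $t_g$. Let $E_j(g)$ be the interval of generation $j$ that contains $t_g$. In each such interval $E$, choose one of the points $t_g$ and call it $t(E)$. Then $t(E_{j_*}(g))=t_g$.

With independent coordinates as in Lemma 3, set
$$\delta_{u,i}(g)=\frac12+\frac{\psi_g}{20}\Big(Z_u+\sum_{j=0}^{j_*}2^{-j/4}Z_{i,E_j(g)}+Z_{u,i}\Big)$$
on inner levels, and $\delta_{u,i}(g)=1/2$ on all others. The deterministic signs $\psi_g$ are chosen below. The losses lie in $[0,1]$ because $2+\sum_j2^{-j/4}<10$.

**The direction.** Let $E^+$ be the parent of an interval $E$ of generation $j$. Define
$$v_u=h(\bar A_u),\qquad v_{i,E}=-2^{j/4}\{H_i(t(E))-H_i(t(E^+))\},$$
$$v_{u,i}=o_{u,i}\,\mathbb I\{g_{u,i}\text{ is inner}\}\,\{H_i(t_{g_{u,i}})-h(\bar A_u)\},$$
omitting the parent term when $j=0$. The column terms in $\delta_{u,i}(g)$ telescope to $-H_i(t_g)$. The three contributions therefore cancel on every observed loss.

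**Its norm.** We work in part (a) and bound the three groups of coordinates.

*Rows.* Lemma 1 gives $\mathbb E\sum_uv_u^2\le mT^{-\alpha+o(1)}$.

*Columns.* The function $H_i$ vanishes on $\mathcal W$ unless $\bar B_i<mp-(x-\kappa)\sigma$. It is bounded by one and is $1/\sigma$-Lipschitz, so
$$\sum_Ev_{i,E}^2\le1+\sum_{j\ge1}2^j\,2^{j/2}(4\kappa2^{-j})^2\le C.$$
The columns thus contribute at most $nT^{-1+o(1)}$.

*Pairs.* On an exposed pair at an inner level $g$, we have $H_i(t_g)=h(A_{u,i}-(S_{u,i}-t_g))$ and $0\le S_{u,i}-t_g\le\kappa\sigma/k$. Hence $|v_{u,i}|\le\kappa/k$. Moreover, $v_{u,i}\ne0$ requires
$$o_{u,i}=1,\qquad A_{u,i}>np+x\sigma,\qquad B_{u,i}<mp-(x-\kappa)\sigma.\tag{5}$$
These events are independent, with joint probability at most $pT^{-1-\alpha+o(1)}$. Since $|\mathcal D|p/k^2=mT$, the pairs contribute at most $mT^{-\alpha+o(1)}$.

Altogether,
$$\mathbb E\|v\|^2\le mT^{-\alpha+o(1)}.\tag{6}$$
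In part (b), the same bounds with all tail probabilities replaced by one give $\mathbb E\|v\|^2\le Cm$.

**Its effect on the ideal loss.** Put
$$\Delta(t)=\frac1m\sum_u\mathbb Eh(\bar A_u)-\frac1n\sum_i\mathbb EH_i(t),$$
and let $\psi_g$ be the sign of $\Delta(t_g)$. Then
$$20\,\mathbb E\,\partial_v\mathcal L\ge\sum_{g\text{ inner}}\pi(g)|\Delta(t_g)|-\max_{u,i}\mathbb E|v_{u,i}|.\tag{7}$$
The last term is at most $T^{-1-\alpha+o(1)}$ in part (a), and is $O(1/k)=o(1)$ in part (b).

Suppose we are in part (a) with $\alpha<1$. The first term of $\Delta(t_g)$ is $T^{-\alpha+o(1)}$ and the second is at most $T^{-1+o(1)}$. So (7) is at least $T^{-\alpha+o(1)}$.

In the remaining cases the two terms could cancel, and we compare different levels. Let $k'=\lfloor(k-2)/2\rfloor\ge k/5$. For $j\le k'$, match the $j$th inner level with the $(j+k')$th. The left endpoints $t<t'$ of a matched couple differ by at least $\sigma/(5\kappa)$. Since $H_i$ is nondecreasing,
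$$\Delta(t)-\Delta(t')\ge\frac1{5\kappa}\min_i\mathbb P\Big(0\le\frac{t-\bar B_i-np}{\sigma}-x\le\frac12\Big).$$
By Lemma 1, this probability is $T^{-1+o(1)}$ in part (a) and at least $c$ in part (b). Summing over the couples shows that (7) is at least $T^{-1+o(1)}$ in part (a) with $\alpha=1$, and at least $c$ in part (b).

Lemma 3 and (6) now give $\mathcal M\ge m^{-1}T^{-\alpha+o(1)}$ in part (a). In part (b), Lemma 3 gives $\mathcal M\ge c/m$.

**The case $k\le3$.** Perturb only the lowest level $g_0$ in the support of $\pi$, with $\psi_{g_0}=1$ and no column coordinates. Take $v_u=h(\bar A_u)$ and
$$v_{u,i}=-o_{u,i}\,\mathbb I\{g_{u,i}=g_0\}\,h(\bar A_u).$$
The observed losses are again unchanged. On level $g_0$ we have $S_{u,i}\le(m+n)p+\kappa\sigma$, so $v_{u,i}\ne0$ still requires (5). Also $|v_{u,i}|\le1\le3/k$, so (6) holds. Finally,
$$20\,\mathbb E\,\partial_v\mathcal L\ge\pi(g_0)\big(T^{-\alpha+o(1)}-T^{-1-\alpha+o(1)}\big).$$
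Lemma 3 gives the same conclusion. ∎

### B.5 Proof of Theorem 2

The lower bound is Theorem 1 at $\mu=\nu=0$. For the upper bound, note that $\log s\asymp\log n$. In this proof put
$$x=\sqrt{2\alpha\log s},\qquad \ell=\lceil\sigma/\sqrt{\log n}\,\rceil,\qquad d=\lceil\log n/\sqrt{\log\log n}\,\rceil,$$
so that $(d+1)\ell=o(x\sigma)$. Call a quantity *negligible* if it is $O(n^{-C})$ for every $C$.

Fix a pair $(u,i)$. Let $p'$ and $p''$ be the averages of the other propensities in its row and in its column. We use three pairs of laws:

- the known laws $P=\mathrm{Bin}(n-1,p)$ and $Q=\mathrm{Bin}(m-1,p)$;
- the laws $P'=\mathrm{Bin}(n-1,p')$ and $Q'=\mathrm{Bin}(m-1,p'')$;
- the true laws $P^*$ of $A_{u,i}$ and $Q^*$ of $B_{u,i}$.

Within $3\sigma\sqrt{\log n}$ of $np$, Lemma 1 shows that $P,P',P^*$ agree up to factors $n^{o(1)}$ and are at least $n^{-O(1)}$. The same holds for $Q,Q',Q^*$ near $mp$. Moreover, $P'(a)/P(a)$ is a constant times $e^{\lambda a}$ with $|\lambda|\le2\gamma/\sigma$, and likewise for $Q'/Q$.

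**Step 1: moving mass without changing exponential moments.** For $1\le M=O(\log n)$, let
$$q_M(z)=z^M\sum_{j=0}^d\binom{M+j-1}{j}(1-z)^j .$$
Its monomials have degrees between $M$ and $M+d$. The absolute values of its coefficients sum to at most
$$2^d\binom{M+d}{d}\le\big(2e(M+d)/d\big)^d=n^{o(1)}.$$
The infinite version of the sum over $j$ equals $z^{-M}$. For $|z-1|\le C/\sqrt{\log n}$, it follows that
$$|1-q_M(z)|\le4^M\sum_{j>d}(2|1-z|)^j,$$
which is negligible.

Write $[a]$ for the unit mass at $a$. To *move it up by $M$ steps* is to replace it by the signed measure $[a]^M$ that puts the coefficient of $z^j$ in $q_M$ at $a+j\ell$. Moving down uses $a-j\ell$. A move multiplies the integral of $e^{\lambda a}$ by $q_M(e^{\pm\lambda\ell})$. It therefore changes the integral of $P'/P$, or of $Q'/Q$, by a negligible relative amount.

**Step 2: one-dimensional weights.** Start with the measure
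$$U_0(a)=P(a)\,\frac{np}{a+1}\,\mathbb I\{|a-np|\le3\sigma\sqrt{\log n}\}.$$
Since $P'(a)\,np'/(a+1)=\mathbb P(\mathrm{Bin}(n,p')=a+1)$, we have $\sum_aU_0(a)P'(a)/P(a)=p/p'+O(n^{-4})$.

Move each atom with $|a-np|>x\sigma$ toward $np$, by the least $M$ with $|a-np|-M\ell\le x\sigma$. Call the result $U$, and put $F=U/P$. Moved mass lands at a distance between $x\sigma-(d+1)\ell$ and $x\sigma$ from $np$. Each landing point receives mass from $O(\log n)$ atoms, and each of these has $P$-probability at most $n^{o(1)}$ times that of the landing point.

Thus $|F|\le n^{o(1)}$, and $F$ vanishes for $|a-np|>x\sigma$. Also $F=1+O(x/\sigma)$ for $|a-np|\le x\sigma-(d+1)\ell$. By Step 1 and Lemma 1,
$$\mathbb E_{P'}F=p/p'+O(n^{-4}),\qquad \mathbb E_{P^*}(F-1)^2\le s^{-\alpha+o(1)}.\tag{8}$$
Construct $V$ and $G=V/Q$ in the same way, with $Q$ and $mp$ in place of $P$ and $np$. They satisfy (8) with $Q',Q^*,p''$ in place of $P',P^*,p'$.

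**Step 3: weights supported on one level.** For the level $a+b\ge t$, define
$$\Gamma=U\otimes V-\sum_{a+b<t}U(a)V(b)\,\big([a]-[a]^M\big)\otimes\big([b]-[b]^M\big),$$
where $M=\lceil(t-a-b)/\ell\rceil$ and the moves are upward. Put $w_1=\Gamma/(P\otimes Q)$. Expanding the product shows that every atom with $a+b<t$ is removed and that all replacement mass lies on the level. Define $w_0$ symmetrically, moving the atoms with $a+b\ge t$ down by $\lceil(a+b-t+1)/\ell\rceil$ steps. Neither weight depends on $\mu$ or $\nu$.

Let $w$ be either weight. By Step 1, uniformly and up to negligible errors,
$$\sum_bw(a,b)Q'(b)=F(a)\,\mathbb E_{Q'}G,\qquad\sum_aw(a,b)P'(a)=G(b)\,\mathbb E_{P'}F.\tag{9}$$

To bound the second moment, suppose that an atom $(a,b)=(np+y\sigma,\,mp+z\sigma)$ contributes to the point $(a',b')=(np+y'\sigma,\,mp+z'\sigma)$. By the choice of $M$, both $|y'|$ and $|z'|$ are at most $\max(|y|,|z|)+o(x)$. Lemma 1 gives
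$$\frac{P(a)^2Q(b)^2}{P(a')Q(b')}\le\frac{n^{o(1)}}{\sigma^2}\exp\Big\{-y^2-\frac{z^2}\alpha+\Big(1+\frac1\alpha\Big)\frac{y^2+z^2}2\Big\}\le\frac{s^{1-\alpha+o(1)}}{\sigma^2}.$$
The last inequality holds because the exponent equals $(1/\alpha-1)(y^2-z^2)/2$ and $|y|\le x$.

There are $O(\sigma^2\log n)$ points $(a',b')$. Each receives mass from $O(\log^2n)$ atoms, since both coordinates are preserved modulo $\ell$. Each contribution is at most $n^{o(1)}P(a)Q(b)$ in absolute value. Therefore
$$\mathbb E\,w^2\le s^{1-\alpha+o(1)}\tag{10}$$
under $P\otimes Q$, and hence under any product of the row and column laws listed above.

**Step 4: passing to the true laws.** We claim that $\chi^2(P^*\|P')$ and $\chi^2(Q^*\|Q')$ are $O(n^{-2})$.

For $j\ne i$, put $\xi_j=(p_{u,j}-p')/\sqrt{p'(1-p')}$. Then $\sum\xi_j=0$ and $\zeta:=\sum\xi_j^2=O(np/\sigma^2)=O(1)$. Relative to independent $\mathrm{Bern}(p')$ variables with standardizations $\chi_j$, the row has likelihood ratio $\prod_j(1+\xi_j\chi_j)$. Conditioning on the sum symmetrizes this product. With $e_r$ the elementary symmetric polynomials, orthogonality gives
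$$\chi^2(P^*\|P')=\sum_{r=2}^{n-1}e_r(\xi)^2\Big/\binom{n-1}r .$$
For complex $z$, we have $|\prod_j(1+\xi_jz)|\le e^{\zeta|z|^2/2}$, because $\sum\xi_j=0$. Cauchy's estimate yields $e_r(\xi)^2\le(e\zeta/r)^r$. Since $\binom{n-1}r\ge((n-1)/r)^r$, the sum is at most $\sum_{r\ge2}(e\zeta/(n-1))^r=O(n^{-2})$. The column case is identical.

Let $\varepsilon$ denote a bound of the form $n^{-1}s^{(1-\alpha)/2+o(1)}$. Since $s\le n$, we have $\varepsilon^2\le s^{-\alpha+o(1)}/n$. Cauchy–Schwarz, the claim and (8)–(10) give, under the true laws,
$$\big\|\mathbb E[w\mid A]-\tfrac p{p''}F(A)\big\|_2\le\varepsilon,\qquad\big\|\mathbb E[w\mid B]-\tfrac p{p'}G(B)\big\|_2\le\varepsilon.$$
They also give $\mathbb E_{P^*}F=p/p'+O(n^{-1+o(1)})$. Consequently,
$$\mathbb Ew=\frac{p^2}{p'p''}+O(\varepsilon),\qquad\operatorname{Var}\mathbb E[w\mid A]+\operatorname{Var}\mathbb E[w\mid B]\le s^{-\alpha+o(1)}.\tag{11}$$

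**Step 5: the estimator.** On the range of (3), the logarithm of the logistic function has second derivative $O(p)$. Hence
$$p_{u,i}\,p_{v,j}=p_{u,j}\,p_{v,i}\,\big(1+O(p/\sigma^2)\big),\qquad p/\sigma^2\le2/n.$$
Let $\bar p$ be the average of all propensities. Averaging over $v\ne u$ and $j\ne i$ gives $p_{u,i}\,\bar p=p'p''(1+O(1/n))$. Consider
$$\tilde{\mathcal L}=\frac{\bar p}{p^2|\mathcal D|}\sum_{(u,i)}o_{u,i}\sum_{g=0}^1\pi(g)\,w_g(A_{u,i},B_{u,i})\,\delta_{u,i}(g).$$
By (11), its bias is $O(\varepsilon)$. Apply Lemma 2 to $f_{u,i}=(p_{u,i}\bar p/p^2)\sum_g\pi(g)\delta_{u,i}(g)w_g$. By (10) and (11), the variance is at most $m^{-1}s^{-\alpha+o(1)}$.

The only unknown quantity in $\tilde{\mathcal L}$ is $\bar p$. Replace it by the observed exposure rate $\hat p$, and clip the result to $[0,1]$ to obtain $\hat{\mathcal L}$. Treating $\hat p\le2\bar p$ and $\hat p>2\bar p$ separately shows that
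$$|\hat{\mathcal L}-\mathcal L|\le2|\tilde{\mathcal L}-\mathcal L|+|\hat p/\bar p-1|.$$
The last term has second moment $O(1/(ms))$. ∎

### B.6 Proof of Theorem 3

We construct two priors whose observed data are almost identically distributed, while their ideal losses differ by order $(\log n)^{-1/2}$.

**A common prior on the propensities.** Put $r_u=(\bar A_u-np)/\sigma$ and $r_i'=(\bar B_i-mp)/\sigma$. Under (3), the likelihood has the form
$$\mathbb P(O\mid\mu,\nu)=\frac{\Phi(O)}{\Xi(\mu,\nu)}\exp\Big(\sum_u\mu_ur_u+\sum_i\nu_ir_i'\Big).$$
Let $c_0=\min(\gamma/4,\gamma^2/16)$ and $\tau^2=c_0/\log n$. On $[-\gamma,\gamma]^{m+n}$, take the prior density proportional to
$$\Xi(\mu,\nu)\exp\{-(\|\mu\|^2+\|\nu\|^2)/(2\tau^2)\}.$$
Given $O$, the coordinates are then independent. They have the laws $N(\tau^2r_u,\tau^2)$ and $N(\tau^2r_i',\tau^2)$, conditioned to lie in $[-\gamma,\gamma]$.

For every parameter in (3), the Bernoulli moment generating function gives $\mathbb Ee^{|r_u|}\le C$ and $\mathbb Ee^{|r_i'|}\le C$. With probability $1-O(1/n)$, all $|r_u|$ and $|r_i'|$ are thus at most $2\log n$. On this event the Gaussian means lie in $[-\gamma/2,\gamma/2]$, and each conditioning removes mass at most $2n^{-2}$. Define
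$$Z_u=\mu_u/\tau-\tau r_u,\qquad Z_i'=\nu_i/\tau-\tau r_i'.$$
The law of $(O,Z,Z')$ is therefore within total variation $O(1/n)$ of the law of $O$ together with independent standard normal variables.

**Two priors on the losses.** Identify levels with counts, and put $y_g=(g-(m+n)p)/\sigma$. On an exposed pair, $y_{g_{u,i}}=r_u+r_i'$.

Let $\bar y$ be the $\pi$-mean of $y_g$. Set $\psi_g=(y_g-\bar y)/(2\kappa)$ on the support of $\pi$, and $\psi_g=0$ elsewhere. Then $|\psi_g|\le1$ and $\sum_g\pi(g)\psi_g=0$. Since $\pi$ is comparable to the uniform law on $k\asymp\sigma$ distinct integers,
$$b:=\sum_g\pi(g)\psi_gy_g=\frac{\operatorname{Var}_\pi(y)}{2\kappa}\ge c.$$
With fresh independent standard normal variables $\tilde Z_u,\tilde Z_i'$, define
$$\delta^0_{u,i}(g)=\frac12+\frac{\psi_g}2\sin(\tilde Z_u+\tilde Z_i'),\qquad\delta^1_{u,i}(g)=\frac12+\frac{\psi_g}2\sin\Big(\frac{\mu_u+\nu_i}\tau-\tau y_g\Big).$$
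Both arrays are determined before $O$ is drawn. Under $\delta^1$, every observed loss equals $\frac12+\frac12\psi_{g_{u,i}}\sin(Z_u+Z_i')$. The two laws of the observed data are thus within total variation $O(1/n)$.

**Separation.** Under $\delta^0$, we have $\mathcal L=1/2$. Under $\delta^1$, Taylor expansion in $\tau y_g$ gives
$$\mathcal L=\frac12-\frac{\tau b}{2|\mathcal D|}\sum_{(u,i)}\cos\big(Z_u+Z_i'+\tau(r_u+r_i')\big)+O(\tau^2).$$
We have $\tau\to0$ and $\mathbb E|r_u|+\mathbb E|r_i'|\le C$. By the law of large numbers applied to $e^{\mathrm iZ_u}$ and $e^{\mathrm iZ_i'}$, the average of the cosines tends to $e^{-1}$ in probability. So $\mathcal L\le1/2-\tau b/8$ with probability tending to one.

For any estimator, the event $\hat{\mathcal L}\le1/2-\tau b/16$ has the same probability under both priors up to $o(1)$. Under one of the priors, the error is therefore at least $\tau b/16$ with probability at least $1/2-o(1)$. Hence $\mathcal M^*\ge c\tau^2$, which is of order $1/\log n$. ∎
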